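# Periodic Composite Resource Scheduling Is PSPACE-Complete with Implicit Deadlines and PSPACE-Hard to Approximate with Constrained Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In composite resource scheduling (CRS), every job of a synchronous periodic task uses a network, then a CPU, then the network again. Execution is preemptive, and the job has one end-to-end deadline. The problem was known to be NP-hard. We prove that, with task parameters written in binary, it is PSPACE-complete. This holds even if deadlines equal periods and the utilizations of the two resources sum to at most $1+\delta$, for any fixed $\delta>0$. The threshold is sharp, since such task sets are always feasible when the sum is at most $1$. For constrained deadlines, we prove that it is PSPACE-hard to distinguish feasible task sets from those that remain unschedulable when both resources are faster by the factor $1+2^{-24}$, even at arbitrarily low utilization. Hence CRS has no efficiently computable integer programming formulation unless NP = PSPACE, and no polynomial-time approximation scheme for resource speed unless P = PSPACE. We also construct, unconditionally, infeasible task sets in which every infeasible subset of jobs is exponentially large in the number of tasks.

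## I. Introduction

A control loop in a networked control system (NCS) collects sensor data, computes a decision and transmits it to the actuators. Wu et al. [1] modeled such loops as periodic tasks with a sensing, a computing and an actuating segment, and asked for a joint schedule of the network and the CPU. They gave a reduction from 3-Partition for the general problem, exact algorithms for two special cases, a heuristic and a constraint programming formulation. All of their methods enumerate the jobs of a hyper-period, whose number can be exponential in the size of the task set.

On a single resource this enumeration is unnecessary. Feasibility with implicit deadlines is a utilization test [2]. With constrained deadlines, infeasibility is witnessed by one overloaded interval, and feasibility can be approximated arbitrarily well in polynomial time [3]. A designer of an NCS would like to have a counterpart of any of these tools, or at least a compact formulation to hand to a solver. NP-hardness does not exclude a compact formulation or an approximation scheme.

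This paper determines the complexity of CRS and shows that, under standard complexity assumptions, these tools do not exist for the general model. There are two main results.

- **Implicit deadlines.** Up to total utilization $1$, the two resources never need to work simultaneously, and every task set is feasible. Up to total utilization $1+\delta$, feasibility is PSPACE-complete, for every fixed $\delta>0$.
- **Constrained deadlines.** Feasibility remains PSPACE-hard under a constant speedup of $1+2^{-24}$, even when total utilization is at most $\delta$.

Both results concern synchronous, fully preemptive tasks on one network and one CPU, exactly as in [1]. The reductions use exponentially large numbers written in binary. They do not show PSPACE-hardness for unary input or for the two special cases of [1]. We have not optimized the speedup constant.

The proofs rest on the tight intervals that Wu et al. use to adjust deadlines. A tight interval on one resource can force a shorter tight interval on the other resource, or force a choice between two such intervals. A few periodic tasks can thus generate an exponentially large game tree, and periods that are slightly out of tune can read the moves of the game.

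Section II states the model and the theorems. Section III constructs the task sets, and Section IV analyzes them. Sections V and VI finish the proofs for implicit deadlines and for speed augmentation. Section VII discusses related work, and Section VIII concludes.

## II. Task Model and Problem Formulation

### A. Task Model

A composite task is a tuple $(T,D,C_s,C_c,C_a)$ of positive integers with $D\le T$. For each integer $z\ge0$ it releases a job with *window* $[zT,zT+D]$. Within its window, the job must execute three segments in order:

- a sensing segment of size $C_s$ on the network;
- a computing segment of size $C_c$ on the CPU;
- an actuating segment of size $C_a$ on the network.

Each resource serves one segment at a time, and preemption is free. Deadlines are *implicit* if $D=T$ for all tasks, and *constrained* in general. The network utilization is $\sum(C_s+C_a)/T$, the CPU utilization is $\sum C_c/T$, and the *total utilization* is their sum.

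### B. Problem Formulation

**CRS Problem:** Given $n$ composite tasks in binary, decide whether they are *feasible*, that is, whether some unit-speed schedule in integer time slots meets all deadlines.

Since $D\le T$, it suffices to schedule $[0,H]$ for any common multiple $H$ of the periods. A *schedule at speed $s$* runs both resources at speed $s$ and may preempt at arbitrary real times. A *test with speedup $s$* accepts every feasible task set, and accepts only task sets that have a schedule at speed $s$.

**Theorem 1.** *Fix a rational $\delta\in(0,1]$. The CRS problem is PSPACE-complete, even for implicit-deadline task sets with network utilization at most $1$ and CPU utilization at most $\delta$.*

**Theorem 2.** *Fix a rational $\delta\in(0,1]$. It is PSPACE-hard to distinguish feasible constrained-deadline task sets from those with no schedule at speed $1+2^{-24}$. This holds even if the total utilization is at most $\delta$ and every task has $C_s=1$ or $C_a=1$.*

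Table I places these theorems next to two elementary positive results. Both come from merging the segments of each job and running Earliest Deadline First (EDF) on one resource at a time. With implicit deadlines, this succeeds if the total utilization is at most $1$ [2]. In general, the merged jobs of a feasible task set need at most twice the length of any interval that contains their windows. They are therefore schedulable at speed $2$, and the approximate test of [3] has speedup $2+\varepsilon$.

**Table I.** Complexity of CRS for binary input.

| Deadlines | Setting | Complexity |
|---|---|---|
| Implicit | total utilization $\le1$ | always feasible |
| Implicit | total utilization $\le1+\delta$ | PSPACE-complete (Theorem 1) |
| Constrained | speedup $1+2^{-24}$ | PSPACE-hard (Theorem 2) |
| Constrained | speedup $2+\varepsilon$ | polynomial time |

**Lemma 1.** *The CRS problem is in PSPACE.*

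*Proof.* Guess the schedule slot by slot over one hyper-period, storing only the time and the progress of each task's current job. This uses polynomial space, and Savitch's theorem [4] removes the nondeterminism. ∎

We say that two intervals *overlap* if their intersection has positive length.

**Definition 1 (Piece and Demand).** A piece assignment gives each segment of each job in $[0,H]$ an interval, called its *piece*. The pieces of a job lie in its window, do not overlap, and appear in segment order. The *demand* of an interval $J$ on a resource is the total size of the segments on that resource whose pieces are contained in $J$.

The next lemma is the classical demand criterion [5], applied to each resource separately.

**Lemma 2.** *If all pieces have integer endpoints and no interval has demand greater than its length, then EDF on each resource, with the pieces as windows, produces a feasible schedule.*

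## III. Construction of the Task Sets

### A. Reduction Overview

We reduce from the truth of a quantified Boolean formula $\Phi=Q_1x_1\cdots Q_px_p\,\varphi$. Here $\varphi$ is a conjunction of $q$ clauses, each on three distinct variables. This problem is PSPACE-complete [6].

**Example 1.** Suppose that the CPU has less than $2$ units to spare in $[0,100]$. Consider a job with window $[0,120]$ that computes for $2$ units and then actuates for $16$. It cannot finish computing by time $100$, so it actuates entirely within $[100,120]$. If another job needs $4$ network units in $[100,120]$, that interval is now tight. The effect is the same whether the CPU had $0$ or $1.9$ units to spare.

The last observation is why a small speedup does not weaken the effect as it travels through many steps. We call the first job a *link* and the second a *filler*. A tight interval can have a link at each end. Its spare capacity determines whether both links are forced out or just one, which models a universal or an existential quantifier. After $p$ branchings, the position of a tight interval encodes an assignment. A *clause task* then overloads the intervals whose assignments falsify its clause. One *trigger* task makes the first interval tight.

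There are two variants of the construction. The *implicit variant* proves Theorem 1, and the *sparse variant* proves Theorem 2. We allow rational periods and segments of size zero until the last step.

### B. Design Details

*1) Parameters.* Let
$$g=j+4,\qquad K=g(p+1)+q,\qquad B=128F,\qquad L=(B+1)B^j .$$
In the implicit variant, $j=1$ and $F=\lceil32(K+1)/\delta\rceil$. In the sparse variant, $F=32$ and $j$ is the least positive integer with $B^j\ge4(K+1)/\delta$. In both, $F\ge32$ and $B\ge2^{12}$. Put
$$\sigma_k=B^{K+3-k},\qquad \gamma_k=\sigma_k/B^2,\qquad w_k=32\gamma_k,$$
$$\Lambda=L\sigma_0,\qquad t_0=\Lambda^5,\qquad H=\Lambda^6 .$$
Note that $2w_{k-1}=\sigma_k/(2F)$. Let $R_k$ denote the CPU for even $k$ and the network for odd $k$. *Position* $y$ means time $t_0+y$. Cells and their endpoints are always given as positions.

*2) Cells.* We define a tree with levels $0,\dots,K$. Each node $v$ of level $k$ has a *cell* $I_v$ of length $\sigma_k$. The root has the cell $[\sigma_0,2\sigma_0]$.

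For $1\le k\le K$, a node of level $k-1$ with cell $[l,r]$ has a *right child* with cell $[r,r+\sigma_k]$. If $k=gi$ with $1\le i\le p$, it also has a *left child* with cell $[l-\sigma_k,l]$. We call $gi$ the *branching level* of $x_i$. Going right there means $x_i=1$, and going left means $x_i=0$.

Let $\Delta_i=(B+1)\sigma_{gi}$, and let $a_k$ be the left end of the leftmost cell of level $k$. The cell of level $k$ with choices $x$ has left end
$$l=a_k+\sum_{i\le p:\ gi\le k}x_i\Delta_i. \tag{1}$$
All cells lie in $[0,3\sigma_0]$. A cell of level $k$ has its endpoints in $\sigma_k\mathbb Z$, and the left ends of distinct cells of that level differ by at least $B\sigma_k$. For $I_v=[l,r]$ at level $k$, write
$$I_v^+=[l-\gamma_k,r+\gamma_k],\qquad I_v^-=[l+\gamma_k,r-\gamma_k].$$

*3) Fillers and links.* For each node $v$ of level $k$ we want the following jobs.

- The *filler* of $v$ has window $I_v$ and one segment, of size $\sigma_k/F$, on $R_k$.
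- If $v$ has parent $u$, the *link* of $v$ has window $I_u\cup I_v$. It has a *main segment* of size $b_k$ on $R_k$, where $b_k$ is defined below, and a *side segment* of size $w_{k-1}$ on $R_{k-1}$. The side segment comes first if $v$ is a right child, and last if $v$ is a left child.

Each of these jobs is a composite job with one or two segments of size zero. A lone network segment is taken to be the sensing segment.

Group the wanted jobs by level and by kind: filler, left link or right link. Let $W$ be the window length in a group. The group has a *nominal period* $T^\circ$. In the implicit variant, $T^\circ=W$. In the sparse variant, $T^\circ=L\sigma_k$, except that the filler of level $0$ has $T^\circ=\Lambda\sigma_0$.

For each residue class modulo $T^\circ$ of the release positions in a group, create one task. If $o$ represents the class, the period $T$ of this task is given by
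$$\frac1T=\frac1{T^\circ}+\frac\theta{t_0},\qquad \theta=\{-o/T^\circ\}, \tag{2}$$
where braces denote the fractional part. Its deadline is $T$ in the implicit variant and $W$ in the sparse variant.

Few tasks are needed. In the implicit variant, $T^\circ$ divides every $\Delta_i$ in (1), so each group has one task. In the sparse variant, $T^\circ$ divides $\Delta_i$ whenever $gi\le k-j$. This leaves at most one relevant bit in (1), since $g>j$. At a branching level, that bit is the one distinguishing left from right. In both variants, each level therefore has at most two filler tasks and at most two link tasks.

*4) Clause tasks.* Clause number $c$ is placed at level $k=g(p+1)+c$. Its task has one segment, of size $w_k$, on $R_k$. The nominal period is $\sigma_k$ in the implicit variant and $L\sigma_k$ in the sparse variant.

Let the clause have variables $x_{i_1},x_{i_2},x_{i_3}$, and let $\alpha$ be an assignment falsifying it. Define
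$$\kappa(x)=\sum_{h=1}^3\frac{x_{i_h}}{2^h},\qquad \omega=\sum_{h=1}^3\frac1{2^h\Delta_{i_h}},$$
$$\frac1T=\frac1{T^\circ}+\omega+\frac\theta{t_0},\qquad \theta=\Big\{-\frac{a_k}{T^\circ}-a_k\omega-\kappa(\alpha)\Big\}. \tag{3}$$
The deadline is $T$ in the implicit variant and $\sigma_k$ in the sparse variant.

*5) The trigger.* The trigger has a computing segment of size $b_0$. In the implicit variant it has $T=D=H$. In the sparse variant it has $T=t_0$ and $D=2\sigma_0$. Its network segments are specified in Sections V and VI. Exactly one trigger job has a window containing the root cell. We call its computing segment the main segment of the root.

*6) Sizes of the main segments.* The following segments form *class $k$*:

- the segments of the filler and clause tasks of level $k$;
- the main segments of the link tasks of level $k$;
- the side segments of the link tasks of level $k+1$;
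- for $k=0$, the computing segments of the trigger.

All of them use $R_k$. For $k\ge-1$, let $U_k$ be the utilization of classes $k+2,k+4,\dots$. In particular, $U_{-1}$ is the network utilization without the trigger.

Let $\beta_k=3w_k/2$ if $k+1$ is the branching level of an existential variable, and let $\beta_k=w_k/2$ otherwise. For $k=K,K-1,\dots,0$, define
$$b_k=\lfloor(1-U_k)\sigma_k\rfloor-\sigma_k/F-\beta_k. \tag{4}$$

*7) Padding.* We show below that every $H/T$ is an integer. Let $Z=2n\prod(H/T)$, with the product over all $n$ tasks. Replace every segment of size zero by one of size $1/Z$, and multiply all time quantities by $Z$.

All parameters are now positive integers. We have $n\le5(K+1)+1$, and $H$ and $Z$ have polynomially many bits, so the construction takes polynomial time. Padding adds at most one unit of work to $[0,H]$, measured before scaling. We use unscaled time throughout the analysis.

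### C. Timing and Load

Although all tasks start at time $0$, equation (2) gives them the desired offsets near $t_0$.

**Lemma 3.** *For a filler or link task, $H/T$ is an integer and $T^\circ-\frac12\le T\le T^\circ$. Let $\lambda\ge0$ be an integer. Each job whose window meets $\lambda t_0+[0,3\sigma_0]$ has a* nominal window *$\lambda t_0+[y,y+W]$ with $y\in\lambda o+T^\circ\mathbb Z$. The nominal and true windows differ by at most $1$ at each end. Distinct jobs of the task have distinct nominal windows, and for $\lambda=1$ every wanted window occurs.*

*Proof.* We have $T^\circ\le\Lambda^2$ and $T^\circ\mid t_0$. Also $\Lambda\theta$ is an integer, because either $T^\circ\mid\Lambda$ or the task is the sparse filler of level $0$, for which $o/T^\circ=1/\Lambda$. Hence $H/T=H/T^\circ+\Lambda\theta$ is an integer. Moreover, $T^\circ-T=\theta TT^\circ/t_0\in[0,1/\Lambda]$.

For $y\in\lambda o+T^\circ\mathbb Z$ with $|y|\le2\Lambda^2$, equation (2) gives
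$$\frac{\lambda t_0+y}{T}=z+\frac{\theta y}{t_0},\qquad z=\frac{\lambda t_0}{T^\circ}+\frac y{T^\circ}+\lambda\theta\in\mathbb Z .$$
Thus $|zT-(\lambda t_0+y)|\le T|y|/t_0\le\frac12$. Consecutive values of $y$ give consecutive values of $z$, and they range from $-\Lambda^2$ or below to $\Lambda^2$ or above. They therefore account for all the jobs in question. ∎

From now on, the filler and the link of a node are the actual jobs with the wanted nominal windows.

**Lemma 4.** *For the clause task of level $k$, $H/T$ is an integer, $T\ge(1-B^{-4})T^\circ$, and $\sigma_k-\gamma_k\le D\le\sigma_k$. Let $v$ be a node of level $k$ with assignment $x$ and cell $[l,r]$.*

*(a) If $x$ falsifies the clause, a job of the task is released in $[l-\gamma_k,l]$. Its window lies in $I_v^+$.*

*(b) If $x$ satisfies the clause, no job of the task is released within distance $\sigma_k/9$ of $l$.*

*Proof.* The numbers $\Lambda/T^\circ$, $\Lambda\omega$ and $\Lambda/8$ are integers, so $\Lambda\theta$ and $H/T$ are integers. Since $k-gp>g$, every $\Delta_i$ is a multiple of $B^4T^\circ$. Therefore $\omega+\theta/t_0\le1/\Delta_p\le B^{-4}/T^\circ$, which gives the bounds on $T$ and $D$.

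By (1) and (3),
$$\frac{t_0+l}{T}\equiv-\kappa(\alpha)+\sum_ix_i\Delta_i\omega+\frac{\theta l}{t_0}\pmod1 .$$
The ratio $\Delta_i/(2^h\Delta_{i_h})$ is an integer for $i<i_h$ and equals $2^{-h}$ for $i=i_h$. Its sum over $i>i_h$ is at most $2^{-h}\cdot2B^{-g}$. Also $0\le\theta l/t_0\le B^{-g}$. Hence
$$\frac{t_0+l}{T}\equiv\kappa(x)-\kappa(\alpha)+\eta\pmod 1,\qquad 0\le\eta\le3B^{-g}.$$

If $x$ falsifies the clause, then $\kappa(x)=\kappa(\alpha)$. A job is then released at position $l-\eta T$, and $\eta T\le3B^{-g}L\sigma_k\le\gamma_k$.

Otherwise $\kappa(x)-\kappa(\alpha)\in\{\pm\frac18,\dots,\pm\frac78\}$. Every release is then at distance at least $(\frac18-\eta)T\ge\sigma_k/9$ from $l$. ∎

These two lemmas also show that $D\le T$ in the sparse variant.

**Lemma 5.** *(a) We have $0<b_k\le\sigma_k$ and $U_k\le\frac16$. Before padding, the tasks other than the trigger have total utilization at most $3\delta/32$ in the implicit variant, and at most $20(K+1)/L$ in the sparse variant.*

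*(b) Let $k\ge-1$ and let $J\subseteq[0,H]$ be an interval. Among the segments of classes $k+2,k+4,\dots$, those whose job windows lie in $J$ have total size at least $U_k|J|-6\gamma_k$. Those whose job windows overlap $J$ have total size at most $U_k|J|+6\gamma_k$.*

*Proof.* (a) Suppose that $0<b_k\le\sigma_k$ at some level $k$. Every task of that level, other than the trigger, then has total size at most $2\sigma_k$ and period at least $T^\circ/2$. In the implicit variant, the level has utilization at most $2/F+8/B+1/B\le3/F$. In the sparse variant, each of its at most five tasks has utilization at most $4/L$. Over $K+1$ levels these give the stated totals, both less than $\frac16$. Finally, $U_k\le\frac16$ implies $0<b_k\le\sigma_k$ by (4). The claim follows by downward induction on $k$.

(b) At least $|J|/T-2$ periods of a task lie in $J$, and at most $|J|/T+2$ overlap it. Taking one job from each task, the segments of a class $h\ge1$ have total size at most $2\sigma_h+2\sigma_h/F+3w_h\le2.1\sigma_h$. The sum over $h=k+2,k+4,\dots$ is at most $3\sigma_{k+2}=3\gamma_k$. ∎

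**Lemma 6.** *Suppose the nonzero segments have a piece assignment with the following properties.*

1. *Each endpoint is an integer plus an integer multiple of the task's period.*
2. *Two time units are left free at each end of a window where the job has a segment of size zero.*
3. *On each resource, every interval $J$ that contains a piece has demand at most $|J|-1$.*

*Then the padded task set is feasible.*

*Proof.* Each job has at most two padding segments, and each of them precedes or follows all of the job's nonzero segments. Give them pieces of length $1$ in the free margins. Their total size is at most $1$. Thus an interval containing an original piece has demand at most its length. So does an interval containing only padding pieces, since its length is at least $1$. After scaling, all endpoints are integers, and Lemma 2 applies. ∎

In the other direction, a schedule of the padded task set is also a schedule of the unpadded one, at the same speed.

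## IV. Tight Intervals and Winning Strategies

### A. From a Schedule to a Strategy

**Definition 2 (Loaded Node).** In a given schedule, a node $v$ is *loaded* if its main segment runs entirely within $I_v^+$.

**Lemma 7.** *If the root is loaded in a schedule at speed at most $1+B^{-2}$, then $\Phi$ is true.*

*Proof.* Let $v$ be a loaded node of level $k$, with $I_v=[l,r]$. Within $I_v^+$, resource $R_k$ executes the main segment of $v$, the filler of $v$, and the segments of classes $k+2,k+4,\dots$ whose windows lie in $I_v$. By Lemma 5(b) and (4), their total size is at least
$$b_k+\sigma_k/F+U_k\sigma_k-6\gamma_k\ \ge\ \sigma_k-\beta_k-7\gamma_k .$$
The capacity of $I_v^+$ is at most $(1+B^{-2})(\sigma_k+2\gamma_k)\le\sigma_k+4\gamma_k$. The room left for other segments of class $k$ is therefore at most $\beta_k+11\gamma_k<\beta_k+w_k/2$. This is less than $2w_k$ just above an existential branching level, and less than $w_k$ everywhere else.

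Suppose the side segment of the right child's link does not run entirely within $I_v^+$. Its job is released no earlier than $l-1$, so the segment ends after $r$. The main segment of that link then runs within $[r,r+\sigma_{k+1}+1]$, and the right child is loaded. Symmetrically, if the side segment of a left child does not run entirely within $I_v^+$, it starts before $l$, and the left child is loaded.

Side segments and clause segments of class $k$ have size $w_k$. We obtain three conclusions.

- Just above an existential branching level, at least one child of $v$ is loaded.
- At every other level, all children of $v$ are loaded.
- At a clause level, no clause job has its window in $I_v^+$. By Lemma 4(a), the assignment of $v$ satisfies that clause.

A loaded node of level $gp$ thus has loaded descendants at all clause levels, so its assignment satisfies $\varphi$. By induction toward the root, the formula obtained from $\Phi$ by fixing the choices of any loaded node is true. ∎

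### B. From a Strategy to a Schedule

Define the positions
$$m_1=\sigma_0+\frac{\sigma_0}{4F},\qquad m_2=2\sigma_0-\frac{\sigma_0}{4F}.$$
We give the trigger's computing segments the pieces $\lambda t_0+[m_1,m_2]$. In the implicit variant there is one such piece, with $\lambda=1$. In the sparse variant, $\lambda$ ranges over $0,\dots,\Lambda-1$.

**Lemma 8.** *If $\Phi$ is true, the nonzero segments of all other tasks have pieces satisfying conditions 1 and 2 of Lemma 6. With these pieces, condition 3 holds on the CPU. It also holds on the network for all intervals that contain no network piece of the trigger.*

*Proof.* Fix a winning strategy for the existential player. Call a node *chosen* if its choices are consistent with this strategy.

*Step 1: the pieces.* Use the following rules.

- **Rule 1.** The filler of a chosen node $v$ gets $I_v^-$.
- **Rule 2.** Let $v$ be a chosen right child of level $k$, with cell $[l,r]$. The side segment of its link gets $[l,l+\sigma_k/(2F)]$, and the main segment gets $[l+\sigma_k/(2F),r-\gamma_k]$. A chosen left child gets the mirror image within its cell.
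- **Rule 3.** Any other filler job of level $k$, released at time $t$, gets $t+[\frac14\sigma_k,\frac34\sigma_k]$. Any other link job of level $k$, released at time $t$, gets $t+[\frac14\sigma_{k-1},\frac12\sigma_{k-1}]$ for its first segment and $t+[\frac12\sigma_{k-1},\frac34\sigma_{k-1}]$ for its second.
- **Rule 4.** A clause job of level $k$ gets a piece of length $\sigma_k/16$. The piece starts $2$ units after the release or ends $2$ units before the deadline, and it avoids all chosen cells of level $k$.

Rule 4 can be followed. The window of a clause job meets at most one cell $[l,r]$ of its level. If this cell is chosen, its assignment satisfies the clause, and Lemma 4(b) applies. For a release before $l$, the early piece ends before $l$. For a release after $l$, the deadline is at least $r+\sigma_k/9-\gamma_k$, so the late piece starts after $r$.

Conditions 1 and 2 now follow from Lemmas 3 and 4.

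Call the pieces of Rule 1, the main pieces of Rule 2, and the trigger's computing pieces *heavy*. Call the others *light*. In class $k$, a heavy piece has length at least $\sigma_k/2$, and a light piece has length at least $2w_k=64\gamma_k$.

*Step 2: pieces that overlap a chosen cell.* Let $v$ be a chosen node of level $k$. We claim that only the following pieces of class $k$ overlap $I_v^-$:

- the filler piece and the main piece of $v$;
- just above an existential branching level, the side piece of the unchosen child of $v$.

Rules 1 and 2 put all their other pieces of class $k$ in other cells of level $k$ or in cells of level $k+1$. None of these cells overlaps $I_v$. Clause pieces avoid $I_v$ by Rule 4, and the other trigger jobs are far away. It remains to examine Rule 3.

The nominal window of a nearby filler job of level $k$ is an interval between consecutive points of $\sigma_k\mathbb Z$. Only the filler of $v$ has the nominal window $I_v$, because different tasks represent different residues. Any other filler piece lies inside its own nominal window and so misses $I_v$.

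For a nearby link job of level $h$, define its *base* to be the first $\sigma_{h-1}$ units of its nominal window if it is a right link, and the last $\sigma_{h-1}$ units if it is a left link. Rule 3 puts both pieces in the base, at distance at least $\sigma_{h-1}/5$ from its ends.

For any node $u$ of level $h-1$, a base either equals $I_u$ or does not overlap it. In the sparse variant, this is because all bases are intervals between consecutive points of $\sigma_{h-1}\mathbb Z$. In the implicit variant, there is one task for each kind of link; its bases do not overlap one another, and one of them is $I_u$. A job with base $I_u$ is the link of a child of $u$.

Taking $h=k+1$ and $u=v$ proves the claim for side pieces. For main pieces, take $h=k$ and let $u$ be the parent of $v$. The cell $I_v$ lies within distance $\sigma_k$ of an endpoint of $I_u$, and this endpoint is interior to no base. Since $\sigma_k<\sigma_{k-1}/5$, the main pieces of Rule 3 miss $I_v$. The claim is proved.

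*Step 3: densities.* We spread each segment over its piece with a nonnegative density whose integral is the segment's size. All densities are uniform, except those of the fillers in Rule 1. These densities serve only to bound demand.

In class $k$, the side pieces of Rule 2 are disjoint and have density $\frac12$. Every task has at most one piece of class $k$ at almost any time. The light pieces of class $k$ therefore have total density at most
$$\frac12+2\cdot\frac2F+2\cdot\frac4B+2\cdot\frac{128}{B^2}+\frac{512}{B^2}<\frac23 .$$

We show that all pieces of class $k$ together can be given total density at most
$$\rho_k=1-U_k-14/B^2,$$
which exceeds $\frac23$. Only the times covered by heavy pieces need attention.

Consider $I_v^-$ for a chosen node $v$. The main piece has length at least $(1-\frac3{4F})\sigma_k$, and $b_k\le(1-U_k-\frac1F)\sigma_k$. Its density is thus at most $1-U_k-\frac1{4F}$. The side piece of an unchosen child adds at most $128/B^2$, and the sum is at most $\rho_k$. By Step 2 and (4), the total size of the segments here, including the filler, is at most
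$$(1-U_k)\sigma_k-16\gamma_k\ \le\ \rho_k(\sigma_k-2\gamma_k)=\rho_k|I_v^-| .$$
Hence the filler can be spread over the unused density below $\rho_k$.

In the sparse variant there are also the trigger pieces with $\lambda\ne1$. By Lemma 3, the nearby fillers of level $0$ have nominal windows $\lambda t_0+[y,y+\sigma_0]$ with $y\equiv\lambda\sigma_0\pmod{\Lambda\sigma_0}$. Since $\lambda\not\equiv1\pmod\Lambda$, none has $y=\sigma_0$. So no filler piece overlaps the trigger piece. The only other pieces of class $0$ that can overlap it are side pieces from Rule 3, belonging to the single link task of level $1$. The total density is again at most $1-U_0-\frac1{4F}+128/B^2\le\rho_0$.

*Step 4: demand.* Fix a resource and an interval $J$ as in the statement. Let $k$ be the smallest class with a piece on that resource contained in $J$. By Lemma 5(b), the higher classes contribute at most $U_k|J|+6\gamma_k$.

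If $J$ contains a heavy piece of class $k$, then $|J|\ge\sigma_k/2$, and its demand is at most
$$\rho_k|J|+U_k|J|+6\gamma_k=|J|-14|J|/B^2+6\gamma_k\le|J|-\gamma_k .$$
Otherwise $|J|\ge64\gamma_k$, and its demand is at most
$$\left(\tfrac23+\tfrac16\right)|J|+6\gamma_k\le|J|-\gamma_k .$$
Since $\gamma_k\ge1$, condition 3 follows. ∎

## V. CRS Problem under Implicit Deadlines

Here the trigger has a single job, with window $[0,H]$. We make its network segments so long that it can compute only in the root cell. Let $\nu=1-U_{-1}\ge\frac56$, $M_1=t_0+m_1$ and $M_2=t_0+m_2$. The trigger has
$$C_s=\lfloor\nu M_1\rfloor-7\sigma_1,\qquad C_a=\lfloor\nu(H-M_2)\rfloor-7\sigma_1 .$$
We will use Lemma 5(b) with $k=-1$, for which $\gamma_{-1}=\sigma_1$.

*Proof of Theorem 1.* Membership in PSPACE is Lemma 1. For hardness, use the implicit variant, in which every deadline equals its period. Including padding, the network utilization is at most
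$$U_{-1}+\frac{C_s+C_a+1}{H}\le1,$$
and the CPU utilization is at most $3\delta/32+(\sigma_0+1)/H\le\delta$.

Suppose the task set is feasible, and let the trigger finish sensing at time $t$. Lemma 5(b) on $[0,t]$ gives $t\ge C_s+U_{-1}t-6\sigma_1$. Hence $\nu t\ge\nu M_1-14\sigma_1$, and
$$t\ge M_1-17\sigma_1\ge t_0+\sigma_0,$$
because $\sigma_0/(4F)=32\sigma_1$. If the trigger starts actuating at time $t'$, the same argument on $[t',H]$ gives $t'\le t_0+2\sigma_0$. The root is therefore loaded, and $\Phi$ is true by Lemma 7.

Conversely, suppose $\Phi$ is true. Use the pieces of Lemma 8, and give the trigger's network segments the pieces $[0,M_1]$ and $[M_2,H]$. If an interval $J$ contains one or both of these, the trigger contributes at most $\nu|J|-7\sigma_1$ to its network demand. The other tasks contribute at most $U_{-1}|J|+6\sigma_1$. The demand is thus at most $|J|-1$, and the task set is feasible by Lemma 6. ∎

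The construction also limits what local reasoning about overloaded and tight intervals can establish. This conclusion needs no complexity assumption.

**Corollary 1.** *For every $p\ge3$ there is an infeasible implicit-deadline task set with $O(p)$ tasks such that every infeasible subset of the jobs in its hyper-period contains at least $2^p$ jobs.*

*Proof.* Take $\delta=1$. Let all $p$ variables be existential, and let $\varphi$ consist of all eight clauses on $x_1,x_2,x_3$. The formula is false, so the task set is infeasible. It has $O(p)$ tasks and hyper-period $H$.

Each assignment $x$ falsifies exactly one clause. Let $\chi_x$ be the job given by Lemma 4(a) for this clause and this assignment. The $2^p$ jobs $\chi_x$ are distinct.

Delete one job $\chi_x$, and repeat the proof of Lemma 8 with the path of $x$ as the chosen nodes. The truth of $\Phi$ was used only in Rule 4. At the level of the falsified clause, all remaining releases are at distance at least $T-\gamma_k\ge\sigma_k/9$ from the left end of the chosen cell. So Rule 4 can still be followed, and the remaining jobs are feasible as in the proof of Theorem 1. Every infeasible subset must therefore contain every $\chi_x$. ∎

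## VI. CRS Problem under Speed Augmentation

The trigger of Section V would lose its effect under a constant speedup, because its sensing segment is very long. In the sparse variant we use a short trigger, with
$$C_s=\sigma_0,\qquad C_c=b_0,\qquad C_a=0$$
before padding. Recall that it has period $t_0$ and deadline $2\sigma_0$, and that $B=2^{12}$.

*Proof of Theorem 2.* Every task has a sensing or actuating segment of size zero, which padding turns into a unit segment. By Lemma 5(a) and the choice of $j$, the total utilization is at most
$$\frac{20(K+1)}L+\frac{2\sigma_0}{t_0}+\frac1H\le\frac{22(K+1)}L\le\frac\delta{512}.$$
In particular, $U_{-1}\le1/(16F)$.

Suppose there is a schedule at speed $1+2^{-24}=1+B^{-2}$. The trigger job released at $t_0$ cannot finish sensing before position $\sigma_0/(1+B^{-2})\ge\sigma_0-\gamma_0$. Its deadline is at position $2\sigma_0$. The root is therefore loaded, and $\Phi$ is true by Lemma 7.

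Conversely, suppose $\Phi$ is true. Use the pieces of Lemma 8, and give the trigger's sensing segments the pieces $\lambda t_0+[0,m_1]$. These pieces are disjoint and have density $\sigma_0/m_1\le1-1/(8F)$. An interval $J$ containing one of them has length at least $\sigma_0$. By Lemma 5(b), its network demand is at most
$$\Big(1-\frac1{8F}+\frac1{16F}\Big)|J|+6\sigma_1\le|J|-8\sigma_1+6\sigma_1\le|J|-1 .$$
The trigger also leaves $\sigma_0/(4F)\ge2$ units free before each deadline. By Lemma 6, the task set is feasible at unit speed. ∎

**Corollary 2.** *Unless P = PSPACE, CRS has no polynomial-time test with speedup $1+2^{-24}$. Unless NP = PSPACE, the task sets accepted by such a test form a language in neither NP nor coNP. The same statements hold for exact tests restricted to implicit deadlines.*

*Proof.* By Theorems 1 and 2, each of these languages is PSPACE-hard, and PSPACE is closed under complement. ∎

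Integer linear programming and quantifier-free linear arithmetic are in NP. Unless NP = PSPACE, the formulation in [1] therefore cannot be replaced by an exact formulation of either kind that is computable in polynomial time from the task parameters.

## VII. Related Work

The closest work is that of Wu et al. [1], which supplies the model and the earlier NP-hardness result. The basic step in Lemma 7 has the form of their rules for moving segments out of effective tight intervals. We use that step in a reduction and make it branch, survive a speedup and operate on synchronous periodic tasks. Finite preemptive flow shops and job shops were studied by Gonzalez and Sahni [7], and flow shops with end-to-end deadlines by Bettati and Liu [8]. Grus et al. [9] prove strong NP-hardness for non-preemptive, strictly periodic chains on dedicated resources.

Encoding a computation in the alignment of periods goes back to Leung and Merrill [10] and to Baruah et al. [11], who obtained coNP-hardness on one processor for tasks with offsets. Eisenbrand and Rothvoß [12] used Diophantine approximation to prove coNP-hardness for synchronous tasks, and Ekberg and Yi [13] proved it in the strong sense. Our use of a remote time to simulate offsets is in the same spirit. Equation (3) applies the classical fact that one frequency can approximately realize prescribed phases along a rapidly growing sequence. Bonifaci et al. [14] showed that constant-speedup testing is coNP-hard on one processor when offsets are allowed. Theorem 2 uses no offsets and gives PSPACE-hardness.

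Above NP and coNP, $\Sigma_2^P$-completeness is known for partitioning recurrent tasks [15] and for selecting them by value [16]. PSPACE-hardness is known for checking a given multiprocessor scheduler against sporadic tasks [17] and for the feasibility of sporadic DAG tasks [18]. In both of these problems the releases are not fixed in advance. Fotakis et al. [19] recently proved that pinwheel scheduling is PSPACE-complete. There each execution determines the task's next deadline, and the problem has an approximation scheme [20]. In CRS, all windows are fixed by the input. We know of no earlier PSPACE-hardness result for preemptive task chains with such windows on two resources, either exact or approximate.

## VIII. Conclusion and Future Work

We have shown that CRS with binary parameters is PSPACE-complete. For implicit deadlines, hardness begins as soon as total utilization may exceed $1$. For constrained deadlines, it persists under a constant speedup and at arbitrarily low utilization. Infeasibility can also depend on exponentially many jobs.

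Three questions remain open here. The first is whether PSPACE-hardness holds for unary parameters. The second is whether it holds for the $h$-1-1 and 1-$m$-1 models of [1], with complexity measured in the size of the task set. The third is the best speedup achievable in polynomial time for constrained deadlines, whose infimum lies between $1+2^{-24}$ and $2$ unless P = PSPACE.
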